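# A NONLINEAR BLUM–HANSON THEOREM AND THE EXACT RANGE OF THE EXPLICIT VISCOSITY SCHEME IN SPACES WITH A WEAKLY CONTINUOUS DUALITY MAPPING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a reflexive Banach space with a weakly sequentially continuous duality mapping, and let $\{T(t):t\ge0\}$ be a nonexpansive semigroup with a common fixed point on a closed convex subset of $E$. Jung proved that, for a contraction $f$, the scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\qquad \alpha_n\to0,\quad \textstyle\sum\alpha_n=\infty,\quad t_n\to\infty,$$
converges strongly if the semigroup is uniformly asymptotically regular. We determine exactly how far this hypothesis can be weakened: the scheme converges to a common fixed point for all such data if and only if every orbit converges weakly. No strict convexity, uniform convexity or uniform smoothness is assumed. For the implicit scheme the same condition is sufficient, and an example shows that it is not necessary. The main step is a nonlinear Blum–Hanson theorem in these spaces.

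**Key Words and Phrases:** Viscosity scheme, nonexpansive semigroup, weak convergence of orbits, Blum–Hanson property, duality mapping, linearization.

**2020 Mathematics Subject Classification:** 47H20, 47J26, 47A35, 46B20.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $f:C\to C$ is a contraction with constant $\kappa<1$. A *nonexpansive semigroup* on $C$ is a family of $1$-Lipschitz mappings $T(t):C\to C$, $t\in\mathbb R^+=[0,\infty)$, with $T(0)=I$ and $T(s+t)=T(s)T(t)$, whose *orbits* $t\mapsto T(t)x$ are continuous. Its set $F$ of common fixed points is always assumed nonempty. We study the implicit and explicit schemes
$$x_{\lambda,t}=\lambda f(x_{\lambda,t})+(1-\lambda)T(t)x_{\lambda,t},\tag{1.1}$$
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T(t_n)x_n,\qquad n\ge0,\tag{1.2}$$
where $\lambda,\alpha_n\in(0,1)$ and $t,t_n>0$.

In 1967, Browder [7] and Halpern [10] introduced these schemes for one mapping and constant $f$. Halpern identified the necessary conditions
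$$\text{(C1)}\ \ \alpha_n\to0,\qquad\qquad\text{(C2)}\ \ \textstyle\sum_n\alpha_n=\infty.$$
General contractions were brought in by Moudafi [17] and Xu [24]. Conditions (C1) and (C2) do not suffice for every nonexpansive mapping [23]. Under suitable assumptions on the space, they suffice for averaged mappings [8, 22] and for strongly nonexpansive ones [19].

For semigroups with $t_n\to\infty$, Benavides, López Acedo and Xu [4] in 2002 and Aleyner and Reich [2] in 2005 assumed *uniform asymptotic regularity*:
$$\lim_{t\to\infty}\ \sup_{s\ge0}\ \sup_{x\in B}\|T(s+t)x-T(t)x\|=0\quad\text{for all bounded }B\subset C.\tag{1.3}$$
In 2008, Song and Xu [20] used this condition for each fixed $s$, in reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm. The regime $\lambda/t\to0$ for (1.1) in Hilbert space is due to Suzuki [21] when $t\to0$, and to López Acedo and Suzuki [16] for uniformly asymptotically regular semigroups.

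In 2010, Jung [12] worked under the following assumption.

**(W)** $E$ is reflexive and has a weakly sequentially continuous duality mapping $J_\varphi$.

Assuming (1.3), he proved strong convergence of (1.1) as $\lambda\to0$ and $t\to\infty$, and of (1.2) under (C1), (C2) and $t_n\to\infty$. Condition (1.3) is restrictive: it makes the orbits converge in norm, uniformly on bounded sets.

The linear theory suggests that much less is needed. If the semigroup is linear, $f\equiv x_0$ and $\alpha_n=1/(n+2)$, then $x_n$ is a mean of $n+1$ points of one orbit. For a weakly convergent orbit of a linear contraction, such means converge in norm. This theorem goes back to Blum and Hanson [6]. It was proved for Hilbert spaces in [1, 11], and for $\ell^p$ by Müller and Tomilov [18]. Lefèvre, Matheron and Primot [14] proved it for a class containing the spaces with property $(m_p)$ of Kalton and Werner [13]. These proofs rest on superposition of orbits. The statement about means is false for nonlinear mappings, even for firmly nonexpansive ones in Hilbert space [3].

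In this paper we prove that a counting form of the Blum–Hanson theorem does hold for nonlinear semigroups in every space satisfying (W) (Theorem 3.1). It follows that, in both of Jung's theorems, (1.3) can be replaced by weak convergence of the orbits. For the explicit scheme nothing weaker will do: for every other semigroup in such a space we construct data for which (1.2) fails (Theorem 3.3).

A space satisfying (W) need not be strictly convex or superreflexive, so the usual near-affinity of nonexpansive mappings is unavailable. Two lemmas replace it. Lemma 2.3 linearizes finitely many orbits at once, and Lemma 2.4 supplies an interchange of limits in the resulting linear model.

## 2. Preliminaries

A *gauge* is a continuous increasing bijection $\varphi$ of $\mathbb R^+$. Put $\Phi(t)=\int_0^t\varphi$. Under (W), $J_\varphi(x)$ is the unique functional with $\|J_\varphi(x)\|=\varphi(\|x\|)$ and $\langle x,J_\varphi(x)\rangle=\|x\|\varphi(\|x\|)$, and $x_n\rightharpoonup x$ implies $J_\varphi(x_n)\rightharpoonup J_\varphi(x)$. Since $J_\varphi$ is the Gâteaux derivative of the convex function $\Phi(\|\cdot\|)$,
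$$\Phi(\|x+y\|)\le\Phi(\|x\|)+\langle y,J_\varphi(x+y)\rangle .\tag{2.1}$$
Integrating the derivative along a segment gives the known relation (see [9])
$$x_n\rightharpoonup x\quad\Longrightarrow\quad\Phi(\|x_n-y\|)-\Phi(\|x_n-x\|)\to\Phi(\|x-y\|).\tag{2.2}$$
Thus $E$ has Opial's property. We use three standard consequences:

- $I-S$ is demiclosed for every nonexpansive $S$.
- The weak limit of an orbit lies in $F$.
- An orbit converges weakly if all its weak sequential cluster points at infinity lie in $F$.

**Lemma 2.1.** *If $E$ satisfies* (W) *and $\dim E=\infty$, then $\Phi(t)=\Phi(1)t^p$ for some $p\in(1,\infty)$.*

**Proof.** Take unit vectors $x$ and $e_n\rightharpoonup0$. By (2.2), $\|ax+be_n\|\to\Phi^{-1}(\Phi(a)+\Phi(b))$ for $a,b\ge0$. The limit is positively homogeneous in $(a,b)$. Hence, for $\lambda>0$, the continuous function $u\mapsto\Phi(\lambda\Phi^{-1}(u))$ is additive, and so linear. Thus $\Phi/\Phi(1)$ is multiplicative and is a power. The exponent exceeds $1$ because $\varphi$ is strictly increasing. $\square$

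We write (W$_p$) for (W) with $\varphi(t)=t^{p-1}$. In that case we put $J=J_\varphi$ and $q=p/(p-1)$. This property passes to closed subspaces.

Assume (W$_p$). Let $\tilde E\supset E$ be the ultrapower of $E$ along a free ultrafilter $\mathcal U$ on $\mathbb N$, and let $\Pi:\tilde E\to E$ be the projection taking weak limits along $\mathcal U$. Apply (2.2) to a subsequence that realizes the relevant ultralimits, and then use duality. This gives
$$\|w\|^p=\|\Pi w\|^p+\|w-\Pi w\|^p,\qquad \|\gamma\|^q=\|\Pi^*\gamma\|^q+\|\gamma-\Pi^*\gamma\|^q\tag{2.3}$$
for $w\in\tilde E$ and $\gamma\in\tilde E^*$. Note that $\|\Pi^*\gamma\|=\|\gamma|_E\|$. By the equality case of Hölder's inequality and the smoothness of $E$,
$$\|w\|=\|\gamma\|=\gamma(w)=1\quad\Longrightarrow\quad\gamma|_E=J(\Pi w).\tag{2.4}$$
A bounded sequence in $E^*$ defines a functional on $\tilde E$ whose norm is the ultralimit of the norms. Since $\mathcal U$ is arbitrary, (2.3) also gives
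$$g_n\rightharpoonup0\text{ in }E^*\quad\Longrightarrow\quad\|g+g_n\|^q-\|g_n\|^q\to\|g\|^q.\tag{2.5}$$

Every abelian semigroup has an invariant mean $\mathrm M$, which acts weakly on bounded functions with values in a reflexive space. Lipschitz mappings from $\mathbb R^m$ into a reflexive space are differentiable almost everywhere. See [5] for both facts. The next lemma is a local form of Lindenstrauss's linearization argument ([15], [5, Chapter 7]).

**Lemma 2.2.** *Let $E$ be reflexive, let $C-C$ span a dense subspace, and let $S:C\to E$ be nonexpansive. Let $Z$ map a neighbourhood of $t\in\mathbb R^m$ into $C$. If $Z$ and $S\circ Z$ are differentiable at $t$, there is a linear operator $L$ on $E$ with $\|L\|\le1$ and $L\circ DZ(t)=D(S\circ Z)(t)$.*

**Proof.** Put $z=Z(t)$. On the convex cone $\bigcup_n n(C-z)$ define
$$S_0e=w\text{-}\lim_{\mathcal U}\,n\big(S(z+e/n)-Sz\big).$$
This mapping is nonexpansive, so it extends to the closure $P$ of the cone.

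If $v=DZ(t)a$, then $n(Z(t+a/n)-z)\to v$. Hence $v\in P$, and $\|S_0e-D(S\circ Z)(t)a\|\le\|e-v\|$ for all $e\in P$. Therefore $S_0v=D(S\circ Z)(t)a$, and $S_0$ is linear on the range $V$ of $DZ(t)$.

For $e\in P$ put
$$S_1e=\mathrm M_{v\in V}\big(S_0(e+v)-S_0v\big),\qquad Le=\mathrm M_{b\in P}\big(S_1(e+b)-S_1b\big).$$
Both mappings are nonexpansive. By invariance, $S_1(e+v)=S_1e+S_0v$ for $v\in V$, so $L=S_0$ on $V$. By invariance again, $L$ is additive. It therefore extends to a linear contraction on $\overline{P-P}=E$. $\square$

A *block* is a finite set of consecutive integers.

**Lemma 2.3.** *Given integers $m,N\ge1$ and $\varepsilon>0$, there are $\eta>0$ and an integer $N^*$ with the following property. Let $E$ and $C$ be as in Lemma 2.2, with $0\in C$. Let $S_j:C\to C$ be nonexpansive mappings fixing $0$. Let the points $Y_j^h\in C$ $(1\le h\le m,\ 0\le j\le N^*)$ satisfy*
$$Y_{j+1}^h=S_jY_j^h,\qquad \big|\|Y_j^h\|-1\big|\le\eta .$$
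*Then there are a block $I$ of $N$ indices, linear contractions $L_j$ on $E$, and vectors $w_j^h\in E$ such that*
$$L_jw_j^h=w_{j+1}^h\quad(j,j+1\in I),\qquad\|w_j^h\|\le1+\varepsilon,\quad\|w_j^h+Y_j^h\|\ge2-\varepsilon\quad(j\in I).$$

**Proof.** Put $\eta=\min\{1/10,\varepsilon/(22mN)\}$, $Q_i=\prod_{h\le i}[0,\eta^h]$ and $d_j^h(x)=\|x-Y_j^h\|$. If $\|x\|\le3\eta$, then $|d_j^h(x)-1|\le4\eta$.

We construct blocks $I_0\supset\dots\supset I_m$ and mappings $Z_j^i:Q_i\to C$, $j\in I_i$, with $Z_{j+1}^i=S_j\circ Z_j^i$. They will be $(1+4\eta)$-Lipschitz in each variable, with
$$\|Z_j^i\|\le2(\eta+\dots+\eta^i)\le3\eta .$$
Start with $I_0=\{0,\dots,N^*\}$ and $Z_j^0=0$.

Suppose that $Z^{i-1}$ is given. The functions $d_j^i\circ Z_j^{i-1}$ decrease with $j$, take values in $[0,2]$, and are $2$-Lipschitz in each variable. Functions with the last two properties form a totally bounded set in the uniform norm. So, if $I_{i-1}$ is long enough, it contains a block $I_i$ of any prescribed length along which these functions change uniformly by at most $\eta^{i+1}$. The length needed depends only on $m$, $\eta$ and the prescribed length. Working backwards from $|I_m|=N$ determines $N^*$.

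At $a=\min I_i$ put
$$Z_a^i(t,t_i)=(1-t_i)Z_a^{i-1}(t)+t_iY_a^i,$$
and define the later $Z_j^i$ by applying the mappings $S_j$. Then $Z_j^i(t,0)=Z_j^{i-1}(t)$ and $\|Z_j^i(t,t_i)-Z_j^{i-1}(t)\|\le2\eta^i$, and the announced bounds follow. Moreover, for $j\in I_i$,
$$d_j^i\big(Z_j^i(t,\eta^i)\big)\le(1-\eta^i)\,d_a^i\big(Z_a^{i-1}(t)\big)\le d_j^i\big(Z_j^i(t,0)\big)-(1-5\eta)\eta^i .$$

Let $I=I_m$ and $Z_j=Z_j^m$. The stages after the $h$-th move each point by at most $3\eta^{h+1}$. Thus $d_j^h\circ Z_j$ drops by at least $(1-11\eta)\eta^h$ along every segment that crosses $Q_m$ in direction $h$. Consequently the nonnegative function $1+4\eta+\partial_h(d_j^h\circ Z_j)$ has mean value at most $15\eta$ on $Q_m$.

Sum over $h$ and $j\in I$. We find an interior point $t$ at which all $Z_j$ and $d_j^h\circ Z_j$ are differentiable and
$$\partial_h(d_j^h\circ Z_j)(t)\le-1+15mN\eta\qquad(1\le h\le m,\ j\in I).$$
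Put $w_j^h=\partial_hZ_j(t)$, so that $\|w_j^h\|\le1+4\eta$. Lemma 2.2 provides the operators $L_j$.

Finally, let $\gamma$ be a unit functional norming $Y_j^h-Z_j(t)$. The function $d_j^h\circ Z_j-\gamma(Y_j^h-Z_j)$ has a minimum at $t$. Hence
$$\gamma(w_j^h)=-\partial_h(d_j^h\circ Z_j)(t)\ge1-15mN\eta .$$
Since $\gamma(Y_j^h)\ge1-7\eta$, we get $\|w_j^h+Y_j^h\|\ge2-\varepsilon$. $\square$

Let $\mathcal X$ be a normed space and $q>1$. Call $(A,\psi)$ an *admissible pair* if $A$ is a linear contraction on $\mathcal X$, the function $\psi:\mathcal X\to\mathbb R$ is convex, and
$$\|x+A\xi\|^q-\|x\|^q\le\psi(x+\xi)-\psi(x)\qquad(x,\xi\in\mathcal X).\tag{2.6}$$
The basic example is the projection onto an $\ell^q$-summand, with $\psi=\|A\,\cdot\|^q$. Convex combinations of admissible pairs are admissible.

The next lemma excludes a triangular pattern like those in the weak compactness criteria of Grothendieck and James. It assumes nothing about $\mathcal X$.

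**Lemma 2.4.** *For $q>1$ and $K\ge1$ there is an integer $r$ with the following property. No normed space has admissible pairs $(A_i,\psi_i)$ and vectors $g,W_j$ $(1\le i,j\le r)$ such that $\|g\|\le1$, $\|W_j\|\le K$ and*
$$\psi_i(W_j+g)-\psi_i(W_j)\ \begin{cases}\le2,&i<j,\\ \ge3,&i\ge j.\end{cases}\tag{2.7}$$

**Proof.** Put $\Gamma=q(K+2)^q$. Choose $\sigma\in(0,1)$ with $q(\sigma(K+2))^{q-1}<1/6$. Next choose $\lambda>0$, and then an integer $d$, so large that the numbers
$$\Lambda=q(\lambda+1)^{q-1},\qquad\Delta=\Gamma/\lambda+\Lambda/d$$
satisfy $(2\Gamma\Delta/\sigma)^{1/2}<1/6$. Let $r=2^d$, and suppose that (2.7) holds.

*Step 1. Symmetry.* Define the finite-dimensional spaces
$$V_0=\operatorname{span}\{g,W_1,\dots,W_r\},\qquad V_1=V_0+\sum_iA_iV_0,\qquad V=V_1+\sum_iA_iV_1.$$
Let $\xi\in V_1$. Applying (2.6) to small positive and negative multiples of $\xi$ shows that $\partial_{A_i\xi}\|\cdot\|^q=\partial_\xi\psi_i$ almost everywhere on $V$.

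Convolve $\|\cdot\|^q$ and $\psi_i$ on $V$ with a smooth even probability density supported in the ball of radius $\sigma$. Call the results $\Psi$ and $\bar\psi_i$. Take the support so small that each quantity in (2.7) changes by at most $1/6$.

Write $u=D\Psi$ and $[\xi,\zeta]_x=D^2\Psi(x)(\xi,\zeta)$. Then $u$ is odd, $\|u(x)\|\le q(\|x\|+\sigma)^{q-1}$, and each form $[\cdot,\cdot]_x$ is positive semidefinite. For $B=\sum c_iA_i$ and $\psi=\sum c_i\bar\psi_i$ we have
$$u(x)B\xi=D\psi(x)\xi\qquad(x\in V,\ \xi\in V_1).\tag{2.8}$$
Differentiating gives $[B\xi,\zeta]_x=[\xi,B\zeta]_x$ for $\xi,\zeta\in V_1$. Hence
$$[B^2\xi,\zeta]_x=[B\xi,B\zeta]_x\qquad(\xi,\zeta\in V_0).\tag{2.9}$$

*Step 2. Choice of $B$.* The formula
$$\mathcal Q(B)=\int_0^\lambda[Bg,Bg]_{tg}\,dt=u(\lambda g)B^2g$$
defines a positive semidefinite quadratic form on the span of the $A_i$, with $\mathcal Q(A_i)\le\Lambda$.

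For a dyadic block $I\subset\{1,\dots,r\}$ let $A_I$ be the mean of the $A_i$ over $I$. If $I^-$ and $I^+$ are its left and right halves, put $B_I=(A_{I^+}-A_{I^-})/2$. Then
$$\tfrac12\big(\mathcal Q(A_{I^+})+\mathcal Q(A_{I^-})\big)=\mathcal Q(A_I)+\mathcal Q(B_I).$$
Average over each of the $d$ levels and add. This shows that some $B=B_I$ has $\mathcal Q(B)\le\Lambda/d$. Also $\|B\|\le1$. Let $\psi$ be the corresponding combination of the $\bar\psi_i$, and let $W=W_j$ with $j=\min I^+$. By (2.7),
$$\psi(W+g)-\psi(W)\ge1/3.\tag{2.10}$$

*Step 3. The contradiction.* By (2.9), the one-form $\xi\mapsto u(x)B^2\xi$ on $V_0$ is the differential of a convex function $\chi$ with $\chi(0)=0$. This function is even, hence nonnegative, and
$$\chi(\pm\lambda g)\le\lambda D\chi(\lambda g)g=\lambda\mathcal Q(B).$$
For $x\in V_0$ with $\|x\|\le K+1$, convexity gives
$$\pm\lambda D\chi(x)g\le D\chi(x)x+\chi(\pm\lambda g)-\chi(x)\le\Gamma+\lambda\mathcal Q(B).$$
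Thus $|u(x)B^2g|\le\Delta$ for these $x$. Put $x_t=W+tg$. For $\sigma\le\rho\le1$ and $0\le t\le1$ we obtain
$$\int_0^1[Bg,Bg]_{\rho x_t}\,dt=\frac{\big(u(\rho x_1)-u(\rho x_0)\big)B^2g}{\rho}\le\frac{2\Delta}{\sigma},\qquad\int_0^1[x_t,x_t]_{\rho x_t}\,d\rho=u(x_t)x_t\le\Gamma .$$
By (2.8) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\psi(W+g)-\psi(W)&=\int_0^1u(\sigma x_t)Bg\,dt+\int_0^1\!\!\int_\sigma^1[Bg,x_t]_{\rho x_t}\,d\rho\,dt\\&\le q(\sigma(K+2))^{q-1}+(2\Gamma\Delta/\sigma)^{1/2}<1/3 .\end{aligned}$$
This contradicts (2.10). $\square$

## 3. Main results

We begin with the nonlinear Blum–Hanson theorem. It says that weak convergence of the individual orbits is automatically uniform, once we count the exceptional times instead of asking for the last one.

**Theorem 3.1.** *Let $E$ satisfy* (W)*, and let $\{T(t)\}$ be a nonexpansive semigroup on $C$ all of whose orbits converge weakly. Let $B\subset C$ be bounded, and let $D\subset E$ be weakly compact with $D\cap F=\emptyset$. Then there is an integer $N$ such that, for every $x\in B$, the set $\{t\ge0:T(t)x\in D\}$ can be covered by $N$ intervals of length one.*

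**Proof.** If $\dim E<\infty$, then $\operatorname{dist}(T(t)x,F)$ decreases to $0$ uniformly on $B$ by Dini's theorem, and the assertion follows. By Lemma 2.1 we may therefore assume (W$_p$).

Call a set of times *$L$-separated* if its distinct elements differ by at least $L$. Suppose that the assertion fails. Then for each $n$ there is $a_n\in B$ whose orbit lies in $D$ at $n$ times that are $n$-separated.

Replace $C$ by the smallest closed convex invariant set containing all $a_n$ and one point of $F$. This set is bounded and separable. After a translation, replace $E$ by the closed span of $C-C$. The weak topology of $C$ is now compact and is given by a metric $\varrho$.

**Step 1.** *We extract a profile to which orbits return arbitrarily often.*

Let $y:\mathbb R^+\to C$, let $\Sigma\subset\mathbb R^+$ be finite, and let $n\ge1$. A *$(\Sigma,n)$-witness* for $y$ is an orbit $X(t)=T(t)a$, $a\in C$, together with $n$-separated times $0=\tau_1<\dots<\tau_n$, such that
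$$\varrho\big(X(\tau_k+s),y(s)\big)<1/n\qquad(k\le n,\ s\in\Sigma).$$
We claim that some $y$ with $y(0)\in D$ has witnesses for all $(\Sigma,n)$.

Otherwise each $y$ in the compact product space $\{y\in C^{\mathbb R^+}:y(0)\in D\}$ has a pair $(\Sigma_y,n_y)$ with no witness. Finitely many of the neighbourhoods
$$\{y':\varrho(y'(s),y(s))<1/n_y\text{ for all }s\in\Sigma_y\}$$
cover this space. Whenever $X(\tau)\in D$, the function $X(\tau+\cdot)$ belongs to one of them. For large $n$, the pigeonhole principle applied to the orbit of $a_n$ then produces one of the excluded witnesses. This proves the claim. Fix such a $y$.

For each $z\in F$ there is $M\ge0$ such that the witnesses can also be required to satisfy
$$\big|\|X(t)-z\|-M\big|<1/n\qquad(0\le t\le\tau_n+n).\tag{3.1}$$
Indeed, $\|X(t)-z\|$ is nonincreasing and bounded by $\operatorname{diam}C$. So a $(\Sigma,n')$-witness with $n'$ large has $n+1$ consecutive times across which this function drops by less than $1/(2n)$. Restart the orbit at the first of these times, and call its initial distance from $z$ $M_{\Sigma,n}$. Any cluster point $M$ of the net $(M_{\Sigma,n})$ has the required property.

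**Step 2.** *We show that $y$ is asymptotic to orbits.*

Fix $s,t\ge0$ and take $(\{s,s+t\},n)$-witnesses $X_n$ satisfying (3.1). By (2.2),
$$\begin{aligned}\|X_n(s)-y(s)\|^p&\to M^p-\|y(s)-z\|^p,\\ \|X_n(s+t)-T(t)y(s)\|^p&\to M^p-\|y(s+t)-z\|^p+\|y(s+t)-T(t)y(s)\|^p .\end{aligned}$$
Since $T(t)$ is nonexpansive,
$$\|y(s+t)-T(t)y(s)\|^p\le\|y(s+t)-z\|^p-\|y(s)-z\|^p.$$
Hence $\|y(s)-z\|$ is nondecreasing and at most $M$, and
$$e(s):=\sup_{t\ge0}\|y(s+t)-T(t)y(s)\|\to0\qquad(s\to\infty).$$
Every weak cluster point of $y$ at infinity lies within $e(s)$ of the weak limit of the orbit of $y(s)$. So $y(s)$ converges weakly to a point of the closed set $F$.

From now on, take this point as $z$. Since $y(0)\in D$, we have $M\ge\|y(0)-z\|>0$. After translating and rescaling, we may assume that $z=0$ and $M=1$, and that all witnesses satisfy (3.1). Thus
$$y(s)\rightharpoonup0,\qquad Jy(s)\rightharpoonup0,\qquad\|y(s)\|\uparrow\ell\in(0,1].\tag{3.2}$$

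**Step 3.** *We find $c>0$ such that, for all $K$ and $L$, some $L$-separated set $H\subset\mathbb R^+$ with $K$ elements satisfies*
$$\liminf_{s\to\infty}\Big\|\sum_{h\in H}Jy(s+h)\Big\|\ge\frac{c^pK}{2}.\tag{3.3}$$

Since $p>1$, there is $\delta\in(0,1)$ with $\theta:=((1-\delta)^p\ell^p+\delta^p)^{1/p}<\ell$. Put $c=(\ell-\theta)/4$. Choose $\sigma$ with $e(\sigma)\le c$ and $\|y(\sigma)\|\ge\ell-c$.

Take $(\{\sigma\},n)$-witnesses $X_n$, with times $\tau_{n,k}$, and put $R_n(t)=T(t)(\delta X_n(0))$. For fixed $k\le K$, let $X,R\in\tilde E$ be represented by $X_n(\tau_{n,k}+\sigma)$ and $R_n(\tau_{n,k}+\sigma)$. Then
$$\Pi X=y(\sigma),\qquad\|X\|=1,\qquad\|R\|\le\delta,\qquad\|X-R\|\le1-\delta .$$
By (2.3) and the equality case of Minkowski's inequality in two dimensions,
$$\|y(\sigma)-\Pi R\|=(1-\delta)\|y(\sigma)\|,\qquad\|R-\Pi R\|=\delta\|X-\Pi X\|\le\delta .$$
Hence $\|y(\sigma)-R\|\le\theta$. We can therefore fix $n\ge\max\{K,L\}$ such that
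$$\|y(\sigma)-R_n(\tau_{n,k}+\sigma)\|\le\theta+c\qquad(k\le K).$$

Let $H=\{\tau_{n,K}-\tau_{n,k}:k\le K\}$. For $s\ge\sigma$ put $v=R_n(\tau_{n,K}+s)$, so that $\|v\|\le2$. Applying $T(s+h-\sigma)$ to the last inequality gives
$$\|y(s+h)-v\|\le\theta+2c\le\|y(s+h)\|-c\qquad(h\in H).$$
Thus $\langle v,Jy(s+h)\rangle\ge c\|y(s+h)\|^{p-1}\ge c^p$. Summing over $h$ proves (3.3).

**Step 4.** *For nonempty finite sets $\Sigma,H^*\subset\mathbb R^+$ we construct a normed space $\mathcal X$, admissible pairs $(A_s,\psi_s)$ for $s\in\Sigma$, and unit vectors $g^h$ for $h\in H^*$, such that*
$$\psi_s\Big(\sum_{h\in H}g^h\Big)=\Big\|\sum_{h\in H}Jy(s+h)\Big\|^q\qquad(s\in\Sigma,\ H\subset H^*).\tag{3.4}$$

Write $\Sigma=\{s_0<\dots<s_{l-1}\}$ and extend the sequence $(s_j)$ with period $l$. Given $n$, let $\eta$ and $N^*$ be provided by Lemma 2.3 for $m=|H^*|$, $N=n+l$ and $\varepsilon=1/n$. Take a $(\Sigma+H^*,n')$-witness $X$, where $n'$ exceeds $n$, $N^*$, $1/\eta$ and $\max(\Sigma+H^*)$.

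List the times $\tau_k+s$, $s\in\Sigma$, in increasing order as $\theta_0,\theta_1,\dots$. The offset $s$ of $\theta_j$ is then $s_j$. By (3.1), Lemma 2.3 applies to
$$S_j=T(\theta_{j+1}-\theta_j),\qquad Y_j^h=X(\theta_j+h).$$
Trim the resulting block so that it starts at a multiple of $l$, and renumber it from $0$.

Now let $n\to\infty$ along $\mathcal U$. For all $j\ge0$ we obtain linear contractions $L_j$ on $\tilde E$ and unit vectors $w_j^h,Y_j^h\in\tilde E$ with
$$L_jw_j^h=w_{j+1}^h,\qquad\|w_j^h+Y_j^h\|=2,\qquad\Pi Y_j^h=y(s_j+h).$$
The vectors $w_j^h$ and $Y_j^h$ have a common norming functional. By (2.4),
$$J(\Pi w_j^h)=Jy(s_j+h).\tag{3.5}$$

Let $\mathcal X$ consist of the bounded sequences $\xi=(\xi_j)_{j\ge0}$ in $\tilde E^*$ with $\xi_j=L_j^*\xi_{j+1}$. Give it the norm $\|\xi\|=\sup_j\|\xi_j\|=\lim_j\|\xi_j\|$. For $s\in\Sigma$ fix a free ultrafilter $\mathcal V_s$ on $\{j:s_j=s\}$, and define
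$$\psi_s(\xi)=\lim_{j,\mathcal V_s}\|\Pi^*\xi_j\|^q,\qquad(A_s\xi)_i=w^*\text{-}\lim_{j,\mathcal V_s}L_i^*\cdots L_{j-1}^*\Pi^*\xi_j .$$
Adjoints are weak* continuous, so $A_s$ is a linear contraction on $\mathcal X$. For $\zeta,\xi\in\mathcal X$, (2.3) gives
$$\|\zeta+A_s\xi\|^q\le\lim_{j,\mathcal V_s}\|\zeta_j+\Pi^*\xi_j\|^q=\|\zeta\|^q-\psi_s(\zeta)+\psi_s(\zeta+\xi).$$
Thus $(A_s,\psi_s)$ is admissible.

Finally, let $\gamma_j^h$ be a unit functional norming $w_j^h$, and put
$$g_i^h=w^*\text{-}\lim_{j,\mathcal U}L_i^*\cdots L_{j-1}^*\gamma_j^h .$$
Then $g^h\in\mathcal X$ and $\|g_i^h\|=g_i^h(w_i^h)=1$. By (2.4) and (3.5), $g_i^h|_E=Jy(s_i+h)$. This proves (3.4).

**Step 5.** *We contradict* (3.3).

The argument adds one time at a time, as in the linear proofs [14, 18]. Let $\mathrm M$ be an invariant mean on the bounded functions on $\mathbb R^+$. It lies between the lower and upper limits at infinity. For finite $H\subset\mathbb R^+$ put
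$$\nu(H)=\mathrm M_s\Big\|\sum_{h\in H}Jy(s+h)\Big\|^q .$$
This number is unchanged when $H$ is translated within $\mathbb R^+$. Fix $K$. We claim that there is $L>0$ such that
$$\nu(H\cup\{0\})\le\nu(H)+4\qquad\text{whenever }H\subset[L,\infty),\ |H|\le K.\tag{3.6}$$

To prove it, put
$$\beta(s,H)=\Big\|Jy(s)+\sum_{h\in H}Jy(s+h)\Big\|^q-\Big\|\sum_{h\in H}Jy(s+h)\Big\|^q .$$
For fixed $s$, (2.5) and (3.2) give $\beta(s,H)\to\|y(s)\|^p\le1$ as $\min H\to\infty$ with $|H|\le K$.

If the claim fails, there are sets $H$ with $|H|\le K$, arbitrarily large minimum, and $\mathrm M_s\beta(s,H)>4$. Let $r$ be as in Lemma 2.4. We choose such sets $H_1,\dots,H_r\subset(0,\infty)$ and finitely supported probability measures $\mu_1,\dots,\mu_r$ alternately.

First choose $H_j$ so that $\beta(s,H_j)\le2$ on the supports of $\mu_1,\dots,\mu_{j-1}$. Then choose $\mu_j$ so that
$$\int\beta(s,H_i)\,d\mu_j(s)\ge3\qquad(i\le j).$$
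This is possible because the mean of a bounded $\mathbb R^j$-valued function lies in the closed convex hull of its range.

Apply Step 4 with $\Sigma$ the union of the supports and $H^*=\{0\}\cup\bigcup_jH_j$. By (3.4), the admissible pairs $(\int A_s\,d\mu_i,\int\psi_s\,d\mu_i)$ and the vectors $g=g^0$, $W_j=\sum_{h\in H_j}g^h$ satisfy (2.7). This contradicts Lemma 2.4 and proves (3.6).

Now let $H$ be $L$-separated with $K$ elements. Translating and removing the least element repeatedly, we obtain $\nu(H)\le4K$ from (3.6). By (3.3), it follows that $(c^pK/2)^q\le4K$ for every $K$. This is impossible, since $q>1$. $\square$

We turn to the implicit scheme.

**Theorem 3.2.** *Let $E$ satisfy* (W)*, and let $\{T(t)\}$ be a nonexpansive semigroup on $C$ all of whose orbits converge weakly. For every contraction $f$ there is a unique $x^*\in F$ such that*
$$\langle f(x^*)-x^*,J_\varphi(z-x^*)\rangle\le0\qquad(z\in F).\tag{3.7}$$
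*The solution $x_{\lambda,t}$ of* (1.1) *converges strongly to $x^*$ as $\lambda+\lambda/t\to0$.*

**Proof.** The first part follows [12]. Let $B$ be the intersection of $C$ with a closed ball centred in $F$. If the radius is large enough, $B$ is invariant under $f$ and the semigroup, and so it contains every $x_{\lambda,t}$.

For $z\in F$ put $G_z(x)=\langle f(z)-z,J_\varphi(x-z)\rangle$. If $x'=\alpha f(x)+(1-\alpha)T(t)x$, then (2.1) and the convexity of $\Phi$ give
$$\Phi(\|x'-z\|)\le\big(1-(1-\kappa)\alpha\big)\Phi(\|x-z\|)+\alpha G_z(x').\tag{3.8}$$
In particular,
$$(1-\kappa)\Phi(\|x_{\lambda,t}-z\|)\le G_z(x_{\lambda,t}).\tag{3.9}$$

Choose $\lambda_n\to0$ such that $u_n=x_{\lambda_n,1}$ converges weakly, say to $x^*$. Demiclosedness gives $T(1)x^*=x^*$. A periodic orbit that converges weakly is constant, so $x^*\in F$. By (3.9), $u_n\to x^*$.

The vector $f(u_n)-u_n$ is a positive multiple of $u_n-T(1)u_n$. Hence $\langle f(u_n)-u_n,J_\varphi(u_n-z)\rangle\ge0$ for $z\in F$, and (3.7) follows in the limit. Adding the inequalities for two solutions proves uniqueness.

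Write $G=G_{x^*}$ and fix $\varepsilon>0$. The function $G$ is weakly sequentially continuous and nonpositive on $F$. Therefore $D_\varepsilon=\{x\in B:G(x)\ge\varepsilon\}$ is weakly compact and at positive distance from $F$. For small $\rho>0$, the weakly compact set
$$D=D_\varepsilon+\{v:\|v\|\le\rho\}$$
misses $F$. Let $N$ be given by Theorem 3.1 for $B$ and $D$. Choose $b\in(0,1]$ with $2b\operatorname{diam}B\le\rho$.

Suppose that $x=x_{\lambda,t}\in D_\varepsilon$. Since $\|T(jt)x-x\|\le j\lambda\operatorname{diam}B$, we have $T(jt)x\in D$ for all integers $0\le j\le b/\lambda$. Thus $b/\lambda\le N(1+1/t)$. Consequently $G(x_{\lambda,t})<\varepsilon$ as soon as $\lambda+\lambda/t<b/N$. Now (3.9) completes the proof. $\square$

For the explicit scheme the condition is also necessary.

**Theorem 3.3.** *Let $E$ satisfy* (W)*, and let $\{T(t)\}$ be a nonexpansive semigroup on $C$ with $F\ne\emptyset$. The following are equivalent.*

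(a) *Every orbit converges weakly.*

(b) *For every contraction $f$, every $x_0\in C$, and all parameters satisfying* (C1)*,* (C2) *and $\alpha_n/t_n\to0$, the sequence* (1.2) *converges strongly to the unique solution $x^*\in F$ of* (3.7)*.*

(c) *For one point $x_0\in C$ and one sequence $\{\alpha_n\}$ satisfying* (C1) *and* (C2)*, the sequence* (1.2) *converges weakly to a point of $F$ whenever $f$ is constant and $t_n\to\infty$.*

**Proof.** (a)$\Rightarrow$(b). Keep the notation of the preceding proof, with $B$ large enough to contain $x_0$. Split the large indices into consecutive blocks $I$ with $b\le\sum_{n\in I}\alpha_n\le2b$. For such a block let $a=\min I$ and $\sigma_n=t_a+\dots+t_n$. By induction,
$$\|x_{n+1}-T(\sigma_n)x_a\|\le(\alpha_a+\dots+\alpha_n)\operatorname{diam}B\le\rho\qquad(n\in I).$$
So the times $\sigma_n$ with $G(x_{n+1})\ge\varepsilon$ are covered by $N$ intervals of length one.

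If $\sigma_i,\dots,\sigma_j$ lie in one such interval, then $t_{i+1}+\dots+t_j\le1$, and hence
$$\alpha_i+\dots+\alpha_j\le\sup_{n\ge a}\alpha_n+\sup_{n\ge a}\frac{\alpha_n}{t_n}.$$
The right side tends to $0$ as $a\to\infty$, and $G$ is bounded on $B$. Thus all sufficiently late blocks satisfy
$$\sum_{n\in I}\alpha_n\max\{G(x_{n+1}),0\}\le4b\varepsilon .$$

Put $d_n=\Phi(\|x_n-x^*\|)$, and let $a'$ be the first index after $I$. By (3.8),
$$d_{a'}\le e^{-(1-\kappa)b}d_a+4b\varepsilon,\qquad d_n\le d_a+4b\varepsilon\quad(n\in I).$$
Therefore $\limsup_nd_n\le8\varepsilon/(1-\kappa)+4\varepsilon$. Since $\varepsilon$ is arbitrary, $x_n\to x^*$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Suppose that the orbit of some $v\in C$ does not converge weakly. Then there are increasing times $s_n$ such that
$$v_n:=T(s_n)v\rightharpoonup u\in C\setminus F,\qquad t_n:=s_{n+1}-s_n\to\infty .$$
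Use these $t_n$ and $f\equiv u$ in (1.2). By (c), $x_n\rightharpoonup z$ for some $z\in F$. Then $G_z(x_n)\to0$, so (3.8) and (C2) give $x_n\to z$. Hence also $T(t_n)x_n\to z$.

Since $v_{n+1}=T(t_n)v_n$, inequality (2.1) yields
$$\Phi(\|x_{n+1}-v_{n+1}\|)\le\Phi(\|x_n-v_n\|)+\alpha_n\big\langle u-T(t_n)x_n,J_\varphi(x_{n+1}-v_{n+1})\big\rangle .\tag{3.10}$$
The last pairing tends to $\langle u-z,J_\varphi(z-u)\rangle<0$. By (C2), the left side tends to $-\infty$, which is absurd. $\square$

**Corollary 3.4.** *Let $E$ satisfy* (W)*, and let $S:C\to C$ be nonexpansive with a fixed point. The iteration $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n$ converges strongly to a fixed point for all $f$, all $x_0$ and all $\{\alpha_n\}$ satisfying* (C1) *and* (C2) *if and only if $\{S^nx\}$ converges weakly for every $x\in C$.*

**Proof.** Continuity in time was used only to obtain separability. The proofs above therefore apply to $T(t)=S^t$ with nonnegative integer times. Taking $t_n=1$ gives sufficiency.

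Conversely, suppose that $v_n=S^nv$ does not converge weakly. Choose $n_1<n_2<\cdots$ with $v_{n_j+1}\rightharpoonup u$ and $Su\ne u$. Take $f\equiv u$, $\alpha_{n_j}=1/(j+1)$, and $\alpha_n=2^{-n-1}$ for all other $n$. Convergence to a fixed point again contradicts (3.10). $\square$

The hypothesis of Theorem 3.2 is not necessary for the implicit scheme with $t\to\infty$.

**Example 3.5.** Let $n_k=(k+2)!$ for $k\ge1$, and put
$$\omega(t)=\sum_{\epsilon}2^{-\sum_k|\epsilon_k|}\max\Big\{1-\Big|t-\sum_k\epsilon_kn_k\Big|,\,0\Big\},$$
where $\epsilon$ runs over the finitely supported sequences in $\{-1,0,1\}$. This function is continuous. It is the pointwise limit of the Fourier transforms of the Fejér density multiplied by the Riesz products $\prod_{k\le m}(1+\cos n_k\xi)$, so it is positive definite. Hence there are a continuous orthogonal group $\{T(t)\}$ on a real Hilbert space and a cyclic unit vector $e$ with $\langle T(t)e,e\rangle=\omega(t)$.

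If $t$ is large and $\omega(t)\ne0$, then $t=(1+o(1))n_k$ for some $k$. So, for fixed $K$ and large $t$, at most one of $\omega(t),\dots,\omega((K-1)t)$ is nonzero. It follows that
$$\Big\|\frac1K\sum_{j=0}^{K-1}T(jt)e\Big\|^2\le\frac3K .$$
Thus every bounded family $\{x_t\}$ with $T(t)x_t-x_t\to0$ as $t\to\infty$ satisfies $\langle x_t,T(s)e\rangle\to0$ for all real $s$. That is, $x_t\rightharpoonup0$.

In particular, $F=\{0\}$. By (3.9), for every contraction $f$, the implicit scheme converges strongly to $0$ as $\lambda\to0$ and $t\to\infty$. However, $\omega(n_k)=1/2$, so the orbit of $e$ does not converge weakly. By Theorem 3.3, the explicit scheme fails for some constant $f$ and some $t_n\to\infty$.

**Remark 3.6.** (1) Under (W), the orbits converge weakly as soon as $T(t+s)x-T(t)x\to0$ for each $x$ and $s$. So Theorems 3.2 and 3.3 contain both theorems of Jung [12]. They also cover translation on $L^2(\mathbb R)$, for which $\|T(t+s)x-T(t)x\|$ does not depend on $t$.

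(2) Every $\ell^p$-sum of smooth finite-dimensional spaces, $1<p<\infty$, satisfies (W). Such a sum need not be strictly convex, and need not have any equivalent uniformly convex or uniformly smooth norm.

(3) The condition $\alpha_n/t_n\to0$ cannot be weakened to boundedness. For $T(t)x=e^{-t}x$ on $\mathbb R$, $f\equiv1$ and $t_n=\alpha_n$, the sequence (1.2) tends to $1/2$, while $F=\{0\}$.

(4) In the discrete form of Theorem 3.1, (W) cannot be replaced by isomorphism to a Hilbert space. Müller and Tomilov [18] construct a power-bounded Hilbert space operator $S$ and a weakly null orbit $\{S^nx\}$ whose means along some subsequence do not tend to $0$ in norm. Restrict $S$ to the closed span of this orbit. Then $S^*$ is nonexpansive for the equivalent norm $\sup_n\|S^{*n}\cdot\|$, and all its orbits are weakly null. Yet, for some $c>0$, there is no common bound on the number of visits of its orbits from the unit ball to the half-space $\{v:\langle x,v\rangle\ge c\}$.
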